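# Small-Cell Bandwidth Requirements with Any Number of Operators: Equilibrium and Exact Welfare Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some spectrum bands may be used only in small-cells. Chen, Berry, Honig and Subramanian studied this restriction for two competing service providers (SPs) with α-fair users. They proved that the equilibrium is unique and bounded its welfare by the case in which all bandwidth is restricted. We strengthen both results in their model, which has a common user utility, a common technology and market-clearing prices. For any number of SPs and any smooth, strictly concave utility with increasing, strictly concave revenue, the equilibrium is unique. Every tightening of the requirements that changes it strictly increases the total small-cell bandwidth. For α-fair users with 0 < α < 1, we find the exact range of equilibrium welfare for each restricted fraction of the spectrum, together with a best and a worst assignment of a restricted band. For these users we also determine, for each α, the exact worst-case ratio between equilibrium welfare and that of a planner bound by the same requirements. It always exceeds 0.95 and can be below 0.955. A second tight ratio covers the general utility class when relative risk aversion is at most a given constant below one.

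## I. Introduction

An operator of a heterogeneous network (HetNet) divides its spectrum between macro-cells, which reach all users, and small-cells, which serve stationary users more efficiently. Power limits, such as those proposed for the 3.5 GHz band, confine some spectrum to small-cells. This can reduce welfare in two ways. The rule may exclude the efficient division of bandwidth. It also changes how competing service providers (SPs) use the bandwidth that remains flexible.

Chen, Berry, Honig and Subramanian [1] modeled the rule as a floor on each SP's small-cell bandwidth. For two SPs and α-fair users, they showed that the equilibrium is unique and has at least as much small-cell bandwidth as the unregulated one [1, Thm. 2]. They also showed that welfare is at least a fraction $\theta^\alpha$ of the unregulated optimum, where $\theta$ is the efficient small-cell share [1, Thm. 3]. This bound is attained only when all spectrum is restricted, and it can be arbitrarily close to zero. It does not separate the two sources of loss.

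### A. Contributions

1. *Equilibrium with $N$ SPs and general utilities.* We extend [1, Thm. 2] to any number of SPs and to the concave-revenue utilities defined in Section II. We compare any two ordered vectors of floors, and the comparison is strict whenever the equilibrium moves (Theorem 1).

2. *Exact welfare range and assignment.* For α-fair users, we replace the bound of [1, Thm. 3] by the exact set of possible welfare values for each restricted fraction $\beta$ (Theorem 2). Assigning the restricted band in proportion to existing holdings is always optimal. Giving all of it to the smallest SP is always a worst choice (Theorem 3). The simple guarantee $(1-\beta)^{1-\alpha}$ holds in all markets exactly when α is at most a threshold near 0.85 (Theorem 4).

3. *Loss due to strategic behavior.* We compare the equilibrium with a planner who obeys the same floors. For α-fair users the tight ratio exceeds 0.95, and it remains valid for any number of separate service tiers (Theorem 5). We also give the tight ratio for concave-revenue utilities with relative risk aversion at most $\alpha<1$ (Theorem 6).

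### B. Related work

The extended version [2] of [1] adds investment costs, but its competitive analysis of floors remains limited to two SPs and α-fair users. Competition without floors is treated in [3], and we claim no novelty for Theorem 1 when all floors are zero. Unlicensed access is added in [4], where a monopolist may respond to WiFi by expanding its small-cells. A similar response drives our extremal α-fair examples. Welfare losses from added unlicensed spectrum appear in [4], [5].

The bandwidth game is a multimarket Cournot game [6] with resource constraints. Such games have been analyzed for linear demand [7] and for equal capacities [8]. Efficiency in one market with convex demand is studied in [9].

Three of our techniques have classical sources. The comparison of two equilibria is in the spirit of uniqueness proofs for routing on parallel links [10]. The reduction to a scalar fixed point follows the Cournot literature [11]. The tier-by-tier welfare inequalities resemble local smoothness [12].

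Section II gives the model, Section III the equilibrium, and Section IV the welfare results. Section V concludes. Proofs are in the appendices.

## II. System Model

We use the model of [1], with shorter notation and a larger class of utilities.

### A. SPs

There are $N\ge1$ SPs. SP $i$ holds bandwidth $b_i\ge0$ and has a floor $f_i\in[0,b_i]$. Its *flexible* bandwidth is $o_i=b_i-f_i$. The total bandwidth is $L=\sum_i b_i>0$.

SP $i$ assigns $x_i\ge f_i$ to small-cells and $y_i\ge0$ to macro-cells, with $x_i+y_i\le b_i$. These supply rates $\lambda_SR_0x_i$ and $R_0y_i$, where $R_0>0$ and $\lambda_S>1$. Write $X=\sum_i x_i$ and $Y=\sum_i y_i$.

### B. Users

A mass $N_m>0$ of mobile users can use only macro-cells. A mass $N_f>0$ of fixed users can use either tier. All users have utility $u(r)$ for rate $r$.

We call $u$ *admissible* if it is continuous on $[0,\infty)$ with $u(0)=0$, is $C^3$ on $(0,\infty)$ with $u''<0$, and the revenue $h(r)=ru'(r)$ satisfies $h'>0$ and $h''<0$. Examples are $\ln(1+r)$ and the α-fair utilities
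$$u(r)=r^{\gamma}/\gamma,\qquad \gamma=1-\alpha,\quad 0<\alpha<1.$$
Throughout, $\gamma$ denotes $1-\alpha$.

### C. Prices, Revenue and Welfare

SPs choose bandwidths first and prices second. As in [1], the second stage yields market-clearing prices. For α-fair users this is the price equilibrium (see [3], or [4, Thm. 5] with no unlicensed capacity). For other utilities we take market clearing as part of the model.

Let $R_S=\lambda_SR_0X/N_f$ and $R_M=R_0Y/N_m$. If $R_S\ge R_M$, service is *separate*: fixed users use only small-cells. The prices per unit of bandwidth are
$$P(X)=\lambda_SR_0u'(R_S),\qquad Q(Y)=R_0u'(R_M).$$
The revenue of SP $i$ and the social welfare are
$$S_i=x_iP(X)+y_iQ(Y),\qquad \mathrm{SW}=\int_0^XP+\int_0^YQ. \tag{1}$$
An empty tier earns zero.

If $R_S<R_M$, service is *mixed*. Every user gets rate $\bar R=R_0(\lambda_SX+Y)/(N_f+N_m)$, and
$$S_i=R_0(\lambda_Sx_i+y_i)u'(\bar R),\qquad \mathrm{SW}=(N_f+N_m)u(\bar R).$$
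The formulas agree when $R_S=R_M$. An *equilibrium* is a pure Nash equilibrium of the bandwidth game with payoffs $S_i$.

Following [1], $\mathrm{SW}^{\rm NE}_{\rm w}$ denotes equilibrium welfare. The optimal welfare is $\mathrm{SW}^*_{\rm w}$ with the floors and $\mathrm{SW}^*_{\rm wo}$ without them.

A planner uses all bandwidth. When $X+Y=L$, service is separate exactly when $X\ge X_0$, for some $X_0\in(0,L)$. On $[0,X_0]$, both the true welfare and the expression in (1) increase with $X$, because $\lambda_S>1$. Hence both optima can be computed by maximizing the expression in (1).

## III. Competitive Scenario with N SPs

**Theorem 1 (Equilibrium).** *For every $N$, every admissible utility and all floors, there is a unique equilibrium. It uses all bandwidth, has $R_S>R_M$, and depends continuously on $(b,f)$.*

*Suppose some floors are raised with $b$ fixed. If the old equilibrium satisfies the new floors, it is unchanged. Otherwise the total small-cell bandwidth strictly increases.*

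Thus the other SPs never fully offset an increase forced on one of them.

For α-fair users the game is homogeneous, so we normalize $L=1$. Define
$$\theta=\frac{N_f\lambda_S^{1/\alpha-1}}{N_f\lambda_S^{1/\alpha-1}+N_m},\qquad \beta=\sum_if_i.$$
After dividing by a common constant, the prices are $P(X)=(\theta/X)^\alpha$ and $Q(Y)=((1-\theta)/Y)^\alpha$.

For $t\in[\theta,1)$, put $a=P(t)/t$ and $c=Q(1-t)/(1-t)$, and define
$$\eta(t)=\frac{c}{a+c},\qquad \xi(t)=\frac{Q(1-t)-P(t)}{\alpha(a+c)}\ge0,$$
$$G(t)=\sum_i\max\{f_i,\ \eta(t)b_i-\xi(t)\}.$$

**Proposition 1.** *For α-fair users and $\beta<1$, the equilibrium total $X$ is the unique fixed point of $G$ in $[\theta,1)$, and*
$$x_i=\max\{f_i,\ \eta(X)b_i-\xi(X)\}.$$
*For $t\in[\theta,1)$, we have $X\le t$ if and only if $G(t)\le t$.*

This formula covers all the equilibrium types distinguished for two SPs in [1].

## IV. Social Welfare

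### A. The Exact Range

For α-fair users and separate service, welfare divided by $\mathrm{SW}^*_{\rm wo}$ equals
$$W(X)=\theta^\alpha X^\gamma+(1-\theta)^\alpha(1-X)^\gamma.$$
On $[\theta,1]$, this function decreases strictly from $1$ to $\theta^\alpha$.

For $0<\beta<1$, let
$$X_-=\max\{\theta,\beta\},\qquad \kappa=\frac{P(\beta)}{Q(1-\beta)}.$$
If $\kappa\le\gamma$, let $X_+=\beta$. Otherwise let $X_+$ be the root in $(\beta,1)$ of
$$P(X)\left(\gamma+\frac{\alpha\beta}{X}\right)=\gamma\,Q(1-X). \tag{2}$$
The root exists and is unique, since the left side starts above the right and decreases, while the right side increases to infinity.

**Theorem 2 (Welfare Range).** *Consider α-fair users, and fix $N\ge2$, $\theta$ and $\beta\in(0,1)$. As holdings and floors vary subject to $\sum_ib_i=1$ and $\sum_if_i=\beta$, the set of values of $\mathrm{SW}^{\rm NE}_{\rm w}/\mathrm{SW}^*_{\rm wo}$ is exactly*
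$$[\,W(X_+),\ W(X_-)\,].$$
*The upper end is attained when $f_i=\beta b_i$ for all $i$. The lower end is attained when one SP holds all flexible bandwidth and the others hold all restricted bandwidth. The ratio equals one if and only if $f_i\le\theta b_i$ for every $i$.*

We call the configuration attaining the lower end the *incumbent–entrant market*. Since $X_+<1$, Theorem 2 strictly improves the bound $\theta^\alpha$ for every $\beta\in(0,1)$. For example, $\alpha=1/2$ and $\theta=\beta=0.1$ give $X_+=0.2$. The guarantee rises from $0.316$ to $0.989$.

### B. Assigning a Restricted Band

Now fix flexible holdings $o_1\ge\dots\ge o_N\ge0$ with total $1-\beta$. The regulator divides a restricted band of size $\beta\in(0,1)$ into shares $f_i$, so that $b_i=o_i+f_i$. Let $\mathrm{SW}^{(j)}$ be the equilibrium welfare when SP $j$ receives the whole band.

**Theorem 3 (Assignment).** *For α-fair users and any $N$:*

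1. *The proportional assignment $f_i=\beta o_i/(1-\beta)$ achieves $\mathrm{SW}^{\rm NE}_{\rm w}=\mathrm{SW}^*_{\rm w}$.*

2. *If $\beta\le\theta$, an assignment achieves $\mathrm{SW}^*_{\rm w}$ exactly when $f_i\le\theta b_i$ for all $i$. If $\beta>\theta$, it does so exactly when*
$$\kappa\left(1-\frac{\alpha f_i}{\beta}\right)\le1-\frac{\alpha o_i}{1-\beta}\quad\text{for all }i. \tag{3}$$

3. *We have $\mathrm{SW}^{(1)}\ge\dots\ge\mathrm{SW}^{(N)}$, and every assignment yields at least $\mathrm{SW}^{(N)}$.*

Part 2 is the $N$-SP form of [1, Thm. 4]. Parts 1 and 3 give a best and a worst assignment that do not depend on the demand parameters.

Part 3 also bears on winner-take-all auctions between two SPs. Let $V_i$ be SP $i$'s revenue when it wins minus its revenue when its rival wins. Total revenue equals $\gamma\,\mathrm{SW}$, so
$$V_1-V_2=\gamma\,(\mathrm{SW}^{(1)}-\mathrm{SW}^{(2)})\ge0.$$
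The larger SP is therefore willing to pay at least as much, as suggested numerically in [1]. Its victory is also the weakly better of the two winner-take-all outcomes.

If the restricted band were withheld altogether, welfare would be $(1-\beta)^\gamma\,\mathrm{SW}^*_{\rm wo}$. The next theorem determines when this value is guaranteed.

**Theorem 4 (A Bound Independent of θ).** *There is a constant $\alpha_0\in[0.850,0.851)$ such that, for each $N\ge2$, the inequality*
$$\mathrm{SW}^{\rm NE}_{\rm w}/\mathrm{SW}^*_{\rm wo}\ge(1-\beta)^{1-\alpha} \tag{4}$$
*holds in every α-fair market with $N$ SPs if and only if $\alpha\le\alpha_0$. For each $\beta\in(0,1)$, the left side tends to the right side as $\theta\to0$.*

For $\alpha>\alpha_0$, releasing a restricted band can be worse than leaving it idle. Take $\alpha=0.9$ and $\theta/(1-\theta)=4^{-10/9}$. Give an incumbent five flexible units and an entrant one restricted unit. In equilibrium each tier receives three units, and welfare is about $0.27\%$ below its value without the new unit. Here $\beta<\theta$, so the band is below the size threshold of [1, Thm. 4].

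### C. Loss Due to Strategic Behavior

For $0<\mu\le1$, define
$$A(\mu)=\max_{z>0}\{z^\gamma-\mu\gamma(z-1)\}=\alpha\mu^{-\gamma/\alpha}+\gamma\mu,$$
$$C(\mu)=\max_{0\le\sigma\le1}\{(1-\sigma)^\gamma+\mu\sigma(1-\alpha\sigma)\}.$$
The function $A$ decreases strictly from $\infty$ to $1$. The function $C$ is continuous and nondecreasing, with $C(1)>1$. They therefore cross exactly once. Let $\rho(\alpha)>1$ be their common value at the crossing.

**Theorem 5 (α-Fair Users).** *For α-fair users, any $N$ and all floors,*
$$\mathrm{SW}^{\rm NE}_{\rm w}/\mathrm{SW}^*_{\rm w}\ \ge\ 1/\rho(\alpha)\ >\ 0.95. \tag{5}$$
*The first bound is attained for every α and every $N\ge2$, and $1/\rho(0.82)<0.955$.*

*The same bound holds at every pure equilibrium of the following game with any finite number of tiers. Tier $k$, with total bandwidth $X_k$, has price $c_kX_k^{-\alpha}$ and welfare $c_kX_k^\gamma/\gamma$, where $c_k>0$. Each SP divides its bandwidth among the tiers subject to its own floor in each tier.*

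Large losses under α-fair utility therefore come from the restriction itself. Strategic behavior costs less than a further five percent.

**Theorem 6 (General Utilities).** *Let $0<\alpha<1$, and let $u$ be admissible with $-ru''(r)/u'(r)\le\alpha$ for all $r>0$. Let $\omega>0$ solve $\omega e^\omega=\alpha/(e\gamma)$. For any $N$ and all floors,*
$$\mathrm{SW}^{\rm NE}_{\rm w}/\mathrm{SW}^*_{\rm w}\ge1/(1+\omega).$$
*For every α and $N$, this constant is best possible over this class of utilities.*

For $\alpha=1/2$ the guarantee is about $0.782$. The worst case is approached by an unregulated monopoly, so neither competition nor floors lower the guarantee for this class.

## V. Conclusions

Uniqueness and monotonicity under small-cell requirements hold for any number of SPs and every admissible utility. For α-fair users, the worst market separates the holder of flexible spectrum from the holders of restricted spectrum. Proportional assignment removes the strategic loss entirely.

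The exact range and the assignment results are proved only for α-fair users. Extending them to other utilities, and to users with different utilities, remains open.

## Appendix A: Proof of Theorem 1

Let $p$ be $P$ or $Q$. Admissibility gives $p>0$, $p'<0$, $p+Zp'>0$ and $2p'+Zp''<0$ at every $Z>0$. Hence, for $0\le z\le Z$ and $k\ge1$,
$$p(Z)+zp'(Z)>0,\qquad (k+1)p'(Z)+zp''(Z)<0. \tag{6}$$
Indeed, both expressions are affine in $z$ and have the stated sign at $z=0$ and $z=Z$. Also $0<h(r)\le u(r)\to0$ as $r\to0$, so payoffs are continuous.

*Existence.* In the mixed regime, an SP's revenue strictly increases with its own total rate, because $h'>0$ and $u''<0$. Together with (6), this shows that moving idle bandwidth to small-cells always strictly raises revenue. We may therefore set $y_i=b_i-x_i$.

As a function of $x_i$, the payoff is then strictly increasing while $X\le X_0$. For $X\ge X_0$ it is strictly concave by (6), with derivative
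$$D_i=P(X)+x_iP'(X)-Q(Y)-y_iQ'(Y).$$
At $Y=0$, we read $Q+y_iQ'$ as $Q(0+)\in(0,\infty]$.

Each payoff is thus continuous, and quasi-concave in the player's own action on a compact interval. Such a game has a pure equilibrium [13].

*Separate service.* If $X<X_0$, any SP with $y_i>0$ gains by increasing $x_i$. Suppose $X=X_0$. Let $r=R_S=R_M$, and let $k\ge1$ SPs have $y_i>0$. Their right derivatives sum to at least
$$kP+XP'-kQ-YQ'=(\lambda_S-1)R_0\,[ku'(r)+ru''(r)]>0.$$
One of them again gains. Hence the equilibria are exactly the feasible profiles with $X>X_0$ and
$$x_i>f_i\ \Rightarrow\ D_i\ge0,\qquad x_i<b_i\ \Rightarrow\ D_i\le0. \tag{7}$$
Sufficiency follows from the shape of the payoffs described above.

*Comparison.* Let $x$ and $\tilde x$ be equilibria for floors $f\le\tilde f$. We show that $x\ne\tilde x$ implies $\tilde X>X$.

Suppose instead that $x\neq\tilde x$ and $\delta=X-\tilde X\ge0$. Then $J=\{i:x_i>\tilde x_i\}$ is nonempty. Write $k=|J|$, and use the subscript $J$ for sums over $J$. The quantity $\Delta=X_J-\tilde X_J$ satisfies $\Delta\ge\delta$ and $\Delta>0$. For $i\in J$ we have $x_i>f_i$ and $\tilde x_i<b_i$, so
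$$D_i(x)\ge0\ge D_i(\tilde x). \tag{8}$$

Put $M_p(z,Z)=kp(Z)+zp'(Z)$ for $0\le z\le Z$. This strictly decreases in $z$. By (6), it also strictly decreases in the direction $(1,1)$. Now
$$(X_J,X)=(\tilde X_J+\Delta,\tilde X+\delta),\qquad (\tilde Y_J,\tilde Y)=(Y_J+\Delta,Y+\delta).$$
Moving first by $(\delta,\delta)$ and then by $(\Delta-\delta,0)$ gives
$$M_P(X_J,X)<M_P(\tilde X_J,\tilde X),\qquad M_Q(Y_J,Y)>M_Q(\tilde Y_J,\tilde Y).$$
The second inequality also holds when $Y=0$, since then $\tilde Y>0$ and $Q(0+)>Q(\tilde Y)$. Subtracting yields $\sum_JD_i(x)<\sum_JD_i(\tilde x)$, contradicting (8).

Taking $f=\tilde f$ and exchanging the two profiles proves uniqueness. An equilibrium that remains feasible after the floors rise is still an equilibrium. If it becomes infeasible, then $\tilde x\ne x$, so $\tilde X>X$.

Finally, payoffs and action intervals vary continuously with $(b,f)$, so limits of equilibria are equilibria. Compactness and uniqueness give continuity. ∎

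## Appendix B: Proof of Proposition 1

For α-fair users,
$$D_i=P(X)(1-\alpha x_i/X)-Q(Y)(1-\alpha y_i/Y). \tag{9}$$
At $X_0$ we have $P=\lambda_SQ>Q$, so $X_0<\theta$. Without floors, $x_i=\theta b_i$ makes every $D_i$ zero and is therefore the equilibrium, as shown in [3]. Theorem 1 gives $X\ge\theta$ for all floors. Since $Q(0+)=\infty$ and some $o_j>0$, condition (7) gives $X<1$.

At a profile with total $t\in[\theta,1)$, equation (9) becomes
$$D_i=\alpha(a+c)(\eta b_i-\xi-x_i).$$
As $\eta b_i-\xi\le b_i$, condition (7) is equivalent to $x_i=\max\{f_i,\eta b_i-\xi\}$. Fixed points of $G$ therefore correspond to equilibria, and $X$ is the only one.

At the left endpoint, $G(\theta)=\sum_i\max\{f_i,\theta b_i\}\ge\theta$. For the right endpoint, note that
$$1-G(t)=\sum_i\min\{o_i,(1-\eta)b_i+\xi\}\ge\min\{o_j,\xi\}.$$
Since $\xi(t)/(1-t)\to1/\alpha>1$ as $t\to1$, we have $G(t)<t$ near $1$. By continuity and uniqueness of the fixed point, $G(t)>t$ on $[\theta,X)$ and $G(t)<t$ on $(X,1)$. ∎

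## Appendix C: Proof of Theorems 2 and 3

*Best cases.* We have $X\ge X_-$ and $\mathrm{SW}^*_{\rm w}/\mathrm{SW}^*_{\rm wo}=W(X_-)$. The equilibrium thus achieves $\mathrm{SW}^*_{\rm w}$ exactly when $X=X_-$.

By Theorem 1, $X=\theta$ exactly when the profile $(\theta b_i)$ satisfies the floors. If $\beta>\theta$, then $X=\beta$ exactly when $x=f$ is an equilibrium. By (7) and (9), this is condition (3). For an SP with $o_i=0$, that condition holds automatically because $\kappa<1$. This proves Theorem 3(2) and the last assertion of Theorem 2.

Under proportional assignment, $f_i=\beta b_i$ and $o_i=(1-\beta)b_i$. If $\beta\le\theta$, then $f_i\le\theta b_i$. If $\beta>\theta$, condition (3) reads $\kappa(1-\alpha b_i)\le1-\alpha b_i$, which holds. This proves Theorem 3(1) and the attainment of the upper end in Theorem 2.

*Worst cases.* By Proposition 1, a pointwise larger function $G$ has a weakly larger equilibrium total, and hence weakly lower welfare. The functions $\eta$ and $\xi$ do not depend on the holdings.

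Fix $t$ and put $g_i=(\eta o_i-\xi)^+$. Then
$$G(t)=\beta+\sum_i\big(\eta o_i-\xi-(1-\eta)f_i\big)^+=\beta+\sum_ig_i-\sum_i\min\{g_i,(1-\eta)f_i\}. \tag{10}$$

In Theorem 3 we have $g_1\ge\dots\ge g_N$. If SP $j$ receives the whole band, the last sum in (10) equals $\min\{g_j,(1-\eta)\beta\}$, which is nonincreasing in $j$. For any assignment, that sum is at least
$$\sum_i\min\{g_N,(1-\eta)f_i\}\ge\min\{g_N,(1-\eta)\beta\}.$$
This proves Theorem 3(3).

For arbitrary holdings, $\xi\ge0$ gives
$$G(t)\le\beta+\sum_ig_i\le\beta+\big(\eta(1-\beta)-\xi\big)^+.$$
Equality holds for all $t$ in the incumbent–entrant market. There only the incumbent has a choice, and its derivative (9) is the left side of (2) minus the right side. The equilibrium total in that market is therefore $X_+$, and $X\le X_+$ in every market.

The set of allowed pairs $(b,f)$ is convex, and $X$ is continuous on it. All intermediate values therefore occur. ∎

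## Appendix D: Proof of Theorem 4

The cases $\beta=0$ and $\beta=1$ are immediate. For fixed $\beta\in(0,1)$ and small $\theta$, we have $X_-=X_+=\beta$, and $W(\beta)\to(1-\beta)^\gamma$. This proves the limit statement.

*Reduction to one variable.* By Theorem 2, it suffices to test (4) on incumbent–entrant markets. If $X_+=\beta$, the equilibrium is optimal under the floors. Then (4) holds, because $W(\beta+\theta(1-\beta))\ge(1-\beta)^\gamma$.

Otherwise, put $\sigma=1-\beta/X$, $v=1-\alpha\sigma\in(\gamma,1)$ and $t=X/Y$. Equation (2) says $P/Q=\gamma/v$. Use the identities
$$W=XP+YQ,\qquad 1=XP^{1/\alpha}+YQ^{1/\alpha},\qquad 1-\beta=\sigma X+Y.$$
After division by $YQ$, inequality (4) becomes
$$1+t\gamma/v\ \ge\ \big(1+t(\gamma/v)^{1/\alpha}\big)^\alpha(1+t\sigma)^\gamma. \tag{11}$$
Every $t>0$ and $\sigma\in(0,1)$ occurs: take $X=t/(1+t)$, $\beta=(1-\sigma)X$ and $\theta/(1-\theta)=t(\gamma/v)^{1/\alpha}$.

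By the weighted AM–GM inequality, the right side of (11) is at most $1+t[\alpha(\gamma/v)^{1/\alpha}+\gamma\sigma]$. This bound is exact to first order as $t\to0$. So (11) holds for all $t$ if and only if
$$H(\alpha,v):=\alpha(\gamma/v)^{\gamma/\alpha}+\frac{v(1-v)}{\alpha}\le1. \tag{12}$$
Let $\mathcal A$ be the set of α for which (12) fails at some $v\in(\gamma,1)$. It is open and does not depend on $N$.

*The case $\alpha\le5/6$.* Inequality (12) is equivalent to $g(v)\ge g(\gamma)$, where $g(v)=v^{\gamma/\alpha}(\alpha-v+v^2)$. The derivative $g'$ has the sign of
$$q(v)=(1+\alpha)v^2-v+\alpha\gamma.$$
We have $q(\gamma)=\alpha\gamma^2>0$ and $q(1)>0$.

If $\alpha\le1/\sqrt2$, the vertex of $q$ is at most $\gamma$. If $1/\sqrt2\le\alpha\le5/6$, its discriminant $1-4\alpha(1-\alpha^2)$ is negative. In both cases $g$ increases on $[\gamma,1]$, so $\alpha\notin\mathcal A$.

*The case $\alpha>5/6$.* The minimum of $g$ on $[\gamma,1]$ is attained at $\gamma$ or at the larger root of $q$,
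$$v_+=\frac{1+\sqrt{1-4\alpha(1-\alpha^2)}}{2(1+\alpha)}.$$
When this root is real, it lies in $(1/4,1)$. Thus $\alpha\in\mathcal A$ exactly when $v_+$ is real and $H(\alpha,v_+)>1$.

With $E=(\gamma/v)^{\gamma/\alpha}$ and $v$ fixed, differentiation gives
$$\frac{\partial H}{\partial\alpha}=\frac{\alpha E\ln(v/\gamma)-v(1-v)}{\alpha^2}.$$
Suppose $\alpha\ge5/6$, $v\ge1/4$ and $H\ge1$. Then $\alpha E\ge0.7$ and $v/\gamma\ge3/2$, so the numerator is at least $0.7\ln(3/2)-1/4>0$. Once $H>1$ at such a $v$, it therefore stays above one as α increases. Hence $\mathcal A$ is empty or has the form $(\alpha_0,1)$.

Direct evaluation gives $H(\alpha,v_+)=0.9997\ldots$ at $\alpha=0.850$ and $H(\alpha,v_+)=1.0002\ldots$ at $\alpha=0.851$. Hence $0.850\le\alpha_0<0.851$. ∎

## Appendix E: Proof of Theorem 5

*The bound.* We argue for any number of tiers. The argument uses only first-order conditions and the welfare formula. It therefore applies to the HetNet by (7) and the last paragraph of Section II.

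Let $x_{ik}$ and $f_{ik}$ be SP $i$'s equilibrium bandwidth and floor in tier $k$. If no SP has flexible bandwidth, the ratio is one. Otherwise every $X_k$ is positive, since an empty tier has infinite marginal revenue.

Let $p_k$ be the equilibrium price in tier $k$, and let $\ell$ be a tier with the highest price. Put
$$\nu=\gamma p_\ell,\qquad \sigma_k=\sum_i(x_{ik}-f_{ik})/X_k.$$
We claim that
$$\sigma_k>0\ \Rightarrow\ \nu\le p_k(1-\alpha\sigma_k). \tag{13}$$
Suppose $n\ge1$ SPs exceed their floors in tier $k$. Each could move bandwidth to tier $\ell$, so each satisfies
$$p_k(1-\alpha x_{ik}/X_k)\ge p_\ell(1-\alpha x_{i\ell}/X_\ell).$$
Their combined share is at least $\sigma_k$ in tier $k$ and at most one in tier $\ell$. Summing gives $p_k(n-\alpha\sigma_k)\ge p_\ell(n-\alpha)$. Subtracting $(n-1)p_k$ and using $p_k\le p_\ell$ proves (13).

Consider any feasible allocation that uses all bandwidth, with totals $z_kX_k$. Then $z_k\ge1-\sigma_k$ and $\sum_kX_k(z_k-1)=0$. For any $\mu\in(0,1]$, its welfare therefore equals
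$$\frac1\gamma\sum_kX_kp_k\left[z_k^\gamma-\mu\frac{\nu}{p_k}(z_k-1)\right]. \tag{14}$$

If $z_k\ge1$, the bracket is at most $A(\mu)$, since $\nu/p_k\ge\gamma$. If $z_k=1-\sigma<1$, then $0<\sigma\le\sigma_k$. By (13), $\nu/p_k\le1-\alpha\sigma$, so the bracket is at most $C(\mu)$.

Equilibrium welfare is $\sum_kX_kp_k/\gamma$. Choosing $\mu$ at the crossing of $A$ and $C$ proves the first inequality in (5).

*Tightness.* At this $\mu$, let $z=\mu^{-1/\alpha}>1$, which attains $A(\mu)$. Let $\sigma$ attain $C(\mu)$. Since $C(\mu)>1$, we have $0<\sigma<1$.

Set $Y=1$ and $X=(z-1)/\sigma$, without normalizing $L$. Give one incumbent $z$ flexible units, and give the other SPs $(1-\sigma)X$ restricted units in total. Choose $N_f$ so that $P(X)/Q(1)=\gamma/(1-\alpha\sigma)<1$.

Service is then separate. The incumbent's derivative (9) vanishes when it assigns $\sigma X$ to small-cells, so this profile is the equilibrium. Moving all of the incumbent's bandwidth to macro-cells multiplies the two totals by $z$ and $1-\sigma$. Both brackets in (14) then equal $\rho(\alpha)$.

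*Numerical bounds.* By monotonicity, for every $\mu\in(0,1]$,
$$\min\{A(\mu),C(\mu)\}\le\rho(\alpha)\le\max\{A(\mu),C(\mu)\}.$$
At $\alpha=0.82$ and $\mu=0.488$, we have $A>1.0476$. Taking $\sigma=1/3$ gives $C>1.0476$. Hence $1/\rho(0.82)<0.955$.

For the uniform bound, fix $\mu$ and substitute $\alpha=1-\gamma$. The expressions maximized in $A$ and in $C$ are convex in $\gamma$. The first equals one at $\gamma=0$, and the second is at most one at $\gamma=1$. Since $A,C\ge1$, it follows that $A$ is nondecreasing in $\gamma$ and $C$ is nonincreasing in $\gamma$. On an interval of $\gamma$, it therefore suffices to bound $C$ at the left end and $A$ at the right end.

The expression maximized in $C$ has second derivative in $\sigma$ at most $-\alpha(2\mu+\gamma)$. Expanding at $\sigma=1/3$ gives
$$C\le\widehat C:=\left(\tfrac23\right)^\gamma+\frac{\mu(3-\alpha)}9+\frac{\big[\mu(1-2\alpha/3)-\gamma(3/2)^\alpha\big]^2}{2\alpha(2\mu+\gamma)}.$$
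The table lists upper bounds on these explicit formulas.

| Interval of $\gamma$ | $\mu$ | $\widehat C$ at left end | $A$ at right end |
|---|---|---|---|
| 0 to 0.06 | 0.210 | 1.0525 | 1.0511 |
| 0.06 to 0.10 | 0.330 | 1.0525 | 1.0510 |
| 0.10 to 0.13 | 0.390 | 1.0514 | 1.0522 |
| 0.13 to 0.155 | 0.435 | 1.0517 | 1.0519 |
| 0.155 to 0.18 | 0.470 | 1.0518 | 1.0525 |
| 0.18 to 0.205 | 0.505 | 1.0522 | 1.0517 |
| 0.205 to 0.235 | 0.537 | 1.0523 | 1.0523 |
| 0.235 to 0.27 | 0.574 | 1.0524 | 1.0514 |
| 0.27 to 0.32 | 0.614 | 1.0523 | 1.0520 |
| 0.32 to 0.40 | 0.670 | 1.0524 | 1.0517 |
| 0.40 to 0.55 | 0.750 | 1.0519 | 1.0522 |
| 0.55 to 0.80 | 0.880 | 1.0504 | 1.0376 |
| 0.80 to 1 | 1 | 1.0342 | 1 |

Every bound is below $20/19=1.05263\ldots$. Thus $1/\rho(\alpha)>0.95$ for all $\alpha\in(0,1)$. ∎

## Appendix F: Proof of Theorem 6

*The bound.* The definition of $\omega$ gives
$$\max_{z>0}\{\alpha\ln z-\omega\gamma(z-1)\}=\omega, \tag{15}$$
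with the maximum at $z_*=\alpha/(\omega\gamma)=e^{1+\omega}$.

If no SP has flexible bandwidth, the ratio is one. Otherwise, for each of the two tiers let $X_k$ be its equilibrium total, $p_k(\cdot)$ its price function and $U_k(Z)=\int_0^Zp_k$. Write $p_k$ for $p_k(X_k)$, and put
$$m_k=p_k+X_kp_k'(X_k),\qquad \nu=\max_km_k.$$
For an empty macro tier, set $m_k=Q(0+)$, which is finite by (7). For a nonempty tier, $m_k\ge\gamma p_k$ and $U_k(X_k)\ge X_kp_k$.

Each SP's marginal revenue in tier $k$ lies between $m_k$ and $p_k$. If a feasible allocation can reduce tier $k$, then some SP uses flexible bandwidth there. By (7), its marginal revenue there is at least its marginal revenue in the other tier. Hence $p_k\ge\nu$ for such a tier.

We show that every feasible total $Z$ for tier $k$ satisfies
$$U_k(Z)-U_k(X_k)-(1+\omega)\nu(Z-X_k)\le\omega U_k(X_k). \tag{16}$$

If $Z<X_k$, concavity and $\nu\le p_k$ bound the left side by $\omega p_k(X_k-Z)\le\omega U_k(X_k)$.

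If $X_k=0$, then $U_k(Z)\le\nu Z$, and (16) follows.

Finally, let $Z=zX_k$ with $z\ge1$ and $X_k>0$. Concavity of revenue gives $s\,p_k(s)\le X_k(p_k-m_k)+m_ks$. Divide by $s$ and integrate from $X_k$ to $Z$. Using $\nu\ge m_k\ge\gamma p_k$, the left side of (16) is at most
$$X_k\big[(p_k-m_k)\ln z-\omega m_k(z-1)\big]\le X_kp_k\big[\alpha\ln z-\omega\gamma(z-1)\big].$$
By (15), this is at most $\omega X_kp_k\le\omega U_k(X_k)$.

Sum (16) over the two tiers at the planner's allocation. The terms containing $\nu$ cancel, leaving $\mathrm{SW}^*_{\rm w}\le(1+\omega)\mathrm{SW}^{\rm NE}_{\rm w}$.

*Tightness.* Define $u_n$ by $u_n(0)=0$ and
$$u_n'(r)=\gamma+\alpha(1+r^n)^{-1/n}.$$
Its revenue function satisfies $h_n'(r)=\gamma+\alpha(1+r^n)^{-1-1/n}$, so $u_n$ is admissible. Since $h_n'\ge\gamma\ge\gamma u_n'$, its relative risk aversion is at most α.

Take $N_m=R_0=1$, $N_f=1/n$ and $\lambda_S=1+1/n$. Give one SP bandwidth $z_*$ with no floor, and give the other SPs no bandwidth.

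If $Y>0$ in equilibrium, condition (7) gives $h_n'(Y)\ge\lambda_S\gamma$. Therefore $Y^n\le\alpha n/\gamma$, and in all cases $Y\le1+o(1)$. The bounds $u_n(r)\le r$ and $u_n(r)\le\gamma r+\alpha(1+\ln^+r)$ yield
$$\mathrm{SW}^{\rm NE}_{\rm w}=u_n(Y)+\tfrac1n u_n(n\lambda_SX)\le Y+\gamma(z_*-Y)+o(1)\le\alpha+\gamma z_*+o(1).$$
Assigning all bandwidth to macro-cells shows that
$$\mathrm{SW}^*_{\rm w}\ge u_n(z_*)\longrightarrow\alpha+\gamma z_*+\alpha\ln z_*.$$
Since $\alpha\ln z_*=\omega(\alpha+\gamma z_*)$, the ratio $\mathrm{SW}^*_{\rm w}/\mathrm{SW}^{\rm NE}_{\rm w}$ tends to $1+\omega$. ∎
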